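\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\semi}{\rho_{\mathrm{sc}}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\begin{document}
\title{A Sharp Threshold for the Fr\'echet Mean of Sparse Stochastic Block Models in the Schatten
$r$-Norms, $2<r<\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
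Under the Hamming distance, the Fr\'echet mean of a sparse inhomogeneous Erd\H{o}s--R\'enyi graph has no edges.
That distance is half the squared Schatten $2$-norm of the difference of the adjacency matrices. We determine when
the mean stops being empty under the Schatten $r$-norm, $2<r<\infty$. Consider a stochastic block model with a fixed
number of blocks of linear size and degree scale $d\ge\log n$, and suppose that $d^{r/2}/n\to\gamma$. We find an
explicit constant $\gamma_c$ such that, for large $n$, the Fr\'echet mean and median are exactly the empty graph if
$\gamma<\gamma_c$, and have order $nd$ edges if $\gamma>\gamma_c$. If $\gamma=\infty$, they are within $o(d)$ of
the matrix of edge probabilities in operator norm. For $G(n,p)$ the threshold is $np=(M_rn/2)^{2/r}$, where $M_r$
is the $r$-th absolute moment of the semicircle law; at $r=2$ this formula returns the known threshold $p=1/2$.
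For $G(n,p)$ and $2<r<4$, we also find the limiting edge density and spectrum of the mean for every
$\gamma\in(0,\infty)$. Above the threshold this spectrum consists of two symmetric atoms, like that of a finite
geometry, whereas a sample has a semicircular spectrum.
\end{abstract}
\noindent{\it Keywords:} Fr\'echet mean; Fr\'echet median; stochastic block model; Schatten norm; free convolution.

%=====================================================================
\section{Introduction}
%=====================================================================
A population of networks is often summarized by its Fr\'echet mean, the network that minimizes the expected squared
distance to a member of the population \cite{ginestet,lunagomez}. Meyer \cite{meyer22} asked whether this graph
inherits the connectivity of an inhomogeneous Erd\H{o}s--R\'enyi model. For the Hamming distance he showed that the
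mean keeps exactly the edges of probability larger than $1/2$, so that the mean of a sparse model is empty. This
raises two questions. How much must the metric change before the mean of a sparse model carries information? And
what then replaces the threshold $1/2$?

We identify a simple graph on $[n]=\{1,\dots,n\}$ with its adjacency matrix, and write $\cS$ for the set of these
matrices. The edge set of $B\in\cS$ is $\cE(B)$. Given a symmetric matrix $P=[p_{ij}]$ of probabilities with zero
diagonal, the random graph $A\sim\mathcal G(n,P)$ contains each edge $ij$ independently with probability $p_{ij}$.

\begin{definition}
The Schatten $r$-norm $\nm{M}_r$ of a matrix is the $\ell^r$ norm of its singular values. The Schatten distance
between $A,B\in\cS$ is $\nm{A-B}_r$.
\end{definition}

Thus $\nm{\cdot}_2$ is the Frobenius norm, $\nm{\cdot}_\infty$ is the operator norm, and the Hamming distance is
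$\frac12\nm{A-B}_2^2$. As $r$ grows, a coherent set of edits counts for more relative to the same number of
scattered edits. See \cite{nikiforov} for Schatten norms of graphs, and \cite{gervens} for graph distances built from
matrix norms.

\begin{definition}
For $q\in\{1,2\}$ let $F_q(B)=\E\nm{A-B}_r^q$. A Fr\'echet median ($q=1$) or Fr\'echet mean ($q=2$) is a minimizer of
$F_q$ over $\cS$. Given independent copies $A^{(1)},\dots,A^{(N)}$ of $A$, a sample median or mean is a minimizer over
$\cS$ of $\widehat F_q(B)=N^{-1}\sum_k\nm{A^{(k)}-B}_r^q$.
\end{definition}

The mean is required to be an unweighted graph. It need not be unique, and our results apply to every minimizer.

Other replacements for the Hamming distance have been studied. Ferguson and Meyer \cite{ferguson} and Meyer
\cite{meyer25} compare lists of eigenvalues, which gives pseudometrics that ignore eigenvectors. Meyer
\cite{meyer24} treats a two-community model under the resistance distance, where the limiting mean is a weighted
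network. The closest work is that of Feng, Tang and Hu \cite{feng}, who find the Fr\'echet means of $G(n,p)$ for the
Frobenius distance between Laplacians: they are nearly regular graphs. The exact results of \cite{meyer22} and
\cite{feng} rest on a Fr\'echet function that reduces to a sum over edges or over degrees. No such reduction is
available for $r>2$.

\subsection{Our main contributions}
Theorem~\ref{thm1} locates the threshold, with its constant, for every $2<r<\infty$ and for block models with
finitely many blocks of linear size and degrees at least logarithmic. An edge placed in the mean cancels part of the
low rank signal $P$, and it enlarges the bulk of the spectrum. The threshold is reached when the gain equals the cost
for some pair of blocks. The main difficulty is that edges interact, so a well organized set of edges might be
profitable when no single edge is. We exclude this with an asymptotically sharp convexity inequality for Schatten
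norms at a random matrix (Lemma~\ref{lem:key}).

Far above the threshold, the mean inherits the large scale structure of $P$ (Proposition~\ref{prop1}). For $G(n,p)$
and $2<r<4$, Theorem~\ref{thm2} describes the whole passage from the empty graph to this regime, and shows that the
mean is spectrally very different from a sample.

%=====================================================================
\section{Main Results}
%=====================================================================
Fix $r\in(2,\infty)$ and put $f(x)=|x|^r$. Fix also positive numbers $\alpha_1,\dots,\alpha_K$ with sum one, and a
symmetric $K\times K$ matrix $W=[w_{ab}]$ with nonnegative entries and no zero row. In the \emph{block model}, $[n]$
is partitioned into sets $\cV_1,\dots,\cV_K$ with $|\cV_a|/n\to\alpha_a$, and
\[
p_{ij}=\frac dn\,w_{ab}\qquad(i\in\cV_a,\ j\in\cV_b,\ i\ne j),
\]
where $d=d_n$ is the degree scale.

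\subsection{The threshold for the population mean and median}
The gain from an edge depends on the signal. Let $\widetilde W=[\sqrt{\alpha_a\alpha_b}\,w_{ab}]$ and
\[
\beta_{ab}=\frac{[f'(\widetilde W)]_{ab}}{\sqrt{\alpha_a\alpha_b}},
\]
where $f'$ acts on the eigenvalues. The cost of an edge depends on the noise. The Dyson equation
\begin{equation}\label{dyson}
-\frac1{m_a(z)}=z+\sum_bw_{ab}\alpha_b\,m_b(z),\qquad \im z>0,
\end{equation}
has a unique solution with $\im m_a>0$. Moreover $m_a(z)=\int(x-z)^{-1}\dd\rho_a(x)$ for a symmetric probability
measure $\rho_a$ supported on $x^2\le4\max_{b,c}w_{bc}$ \cite{aek}. Define
\begin{equation}\label{gammac}
\kappa_{ab}=\iint\frac{f'(x)-f'(y)}{x-y}\dd\rho_a(x)\dd\rho_b(y),
\qquad
\gamma_c=\min_{a,b:\ \beta_{ab}>0}\ \frac{\kappa_{ab}}{2\beta_{ab}},
\end{equation}
where the quotient is read as $f''(x)$ if $x=y$. Each $\kappa_{ab}$ is positive, because $\rho_a\neq\delta_0$. Some
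$\beta_{ab}$ is positive, because $\sum_{a,b}\alpha_a\alpha_bw_{ab}\beta_{ab}=r\nm{\widetilde W}_r^r$. Hence
$0<\gamma_c<\infty$.

\begin{theorem}\label{thm1}
Let $2<r<\infty$. Consider the block model with $d\ge\log n$ and $d^{r/2}/n\to\gamma\in[0,\infty)$.
\begin{enumerate}
\item[(i)] If $\gamma<\gamma_c$, then for all large $n$ the empty graph is the only Fr\'echet mean and the only
Fr\'echet median.
\item[(ii)] If $\gamma>\gamma_c$, there are constants $c,C>0$ such that, for all large $n$, every Fr\'echet mean or
median has between $cnd$ and $Cnd$ edges.
\end{enumerate}
\end{theorem}
\begin{proof} See Section~\ref{sec:thm1}. \end{proof}

The case $\gamma=\infty$ is covered by an elementary bound that needs no block structure.

\begin{proposition}\label{prop1}
Let $2\le r\le\infty$, and let $P$ be arbitrary with $\max p_{ij}\le d/n$ and $d\ge\log n$. Every Fr\'echet mean or
median $B$, and every sample mean or median $\widehat B$ with any $N\ge1$, satisfy
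\[
\nm{B-P}_r\le Cn^{1/r}\sqrt d,\qquad \E\nm{\widehat B-P}_r\le Cn^{1/r}\sqrt d,
\]
where $C$ is an absolute constant.
\end{proposition}
\begin{proof} See Section~\ref{sec:prop1}. \end{proof}

If $d\gg n^{2/r}$, this gives $\nm{B-P}_\infty=o(d)$. The number of edges of the mean between any two sets of
vertices is then within $o(nd)$ of its expectation under the model.

\subsection{The mean of $G(n,p)$ in the critical window}
Let $\semi$ be the semicircle law on $[-2,2]$, and let $\boxplus$ denote free additive convolution. For $x\ge0$ put
\[
\chi_x=\tfrac12\big(\delta_{-\sqrt x}+\delta_{\sqrt x}\big),\qquad M_r(x)=\int f\dd(\semi\boxplus\chi_x),\qquad
M_r=M_r(0)=\frac{2^r\,\Gamma(\frac{r+1}2)}{\sqrt\pi\,\Gamma(\frac r2+2)}.
\]

\begin{theorem}\label{thm2}
Let $2<r<4$, let $A\sim G(n,p)$ and $d=np$, and suppose that $d^{r/2}/n\to\gamma\in(0,\infty)$. The function
\[
\Psi(x)=\gamma|1-x|^r+M_r(x),\qquad x\ge0,
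\]
has a unique minimizer $x_*\in[0,1)$. It is continuous in $\gamma$, vanishes exactly when $\gamma\le M_r/2$, and tends
to $1$ as $\gamma\to\infty$. For every sequence $B_n$ of Fr\'echet means or medians,
\[
\frac{|\cE(B_n)|}{\E|\cE(A)|}\longrightarrow x_*,
\]
and the empirical spectral distribution of $B_n/\sqrt d$ converges weakly to $\chi_{x_*}$.
\end{theorem}
\begin{proof} See Section~\ref{sec:thm2}. \end{proof}

Above the threshold, all but $o(n)$ eigenvalues of the mean are therefore asymptotic to plus or minus the square root
of its average degree. The optimal value is attained asymptotically by graphs that F\"uredi \cite{furedi}
constructed from finite fields.

\subsection{The sample mean and median}
\begin{corollary}
For each $n$ and $\delta\in(0,1)$ there is $N_\delta(n)$ with the following property. If $N\ge N_\delta(n)$, then with
probability at least $1-\delta$ every sample mean (median) is a population mean (median), and so is described by
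Theorems~\ref{thm1} and~\ref{thm2} under their hypotheses.
\end{corollary}
\begin{proof}
The set $\cS$ is finite, and $\widehat F_q(B)\to F_q(B)$ almost surely for each $B$.
\end{proof}

%=====================================================================
\section{Examples}\label{sec:ex}
%=====================================================================
For $G(n,p)$ we have $K=1$, $w_{11}=1$, $\rho_1=\semi$ and $\beta_{11}=r$. The Schwinger--Dyson identity for the
semicircle law gives $\kappa_{11}=\int xf'(x)\dd\semi=rM_r$. Hence $\gamma_c=M_r/2$, and the critical degree is
$np=(M_rn/2)^{2/r}$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|cccc}
$r$ & $2$ (from \cite{meyer22}) & $3$ & $4$ & $6$\\ \hline
critical $np$ & $n/2$ & $\big(\frac{32n}{15\pi}\big)^{2/3}$ & $n^{1/2}$ & $\big(\frac{5n}{2}\big)^{1/3}$
\end{tabular}
\end{center}
The entry $r=4$ can be compared with a direct count of closed walks. If $B$ is a single edge, then
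$\E\nm{A-B}_4^4-\E\nm A_4^4=8np(1-np^2)+O(1+np^2)$.

Next take two equal communities with $w_{11}=w_{22}=1+\theta$ and $w_{12}=1-\theta$, where $|\theta|\le1$. Both
measures $\rho_a$ are semicircular, and $\widetilde W$ has eigenvalues $1$ and $\theta$. Therefore
\[
\gamma_c=\frac{M_r}{2(1+|\theta|^{r-1})}.
\]
Community structure lowers the threshold.

Finally, substitute $r=2$ in \eqref{gammac} for any block model. Then $\beta_{ab}=2w_{ab}$ and $\kappa_{ab}=2$, and
the condition $d/n<\gamma_c$ reads $\max p_{ij}<1/2$. The formula thus continues the threshold of \cite{meyer22}.

%=====================================================================
\section{Discussion and Conclusion}
%=====================================================================
For block models, the emptiness of the Hamming mean is the endpoint of a family of phase transitions at degree of
order $n^{2/r}$. A population with degrees of order $n^\varepsilon$, $0<\varepsilon<1$, has an empty mean if
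$2<r<2/\varepsilon$. If $r>2/\varepsilon$, its mean reproduces all cuts up to $o(nd)$. Theorem~\ref{thm2} shows that
a nonempty mean still need not resemble a member of the population. In that setting the Fr\'echet function favours
graphs whose nontrivial spectrum is as flat as possible.

Several questions remain open. We prove the sharp threshold for block models only, and we do not decide whether the
mean is exactly empty at $\gamma=\gamma_c$. We do not find the limiting density above the threshold when there are
several blocks, or when $r\ge4$. For $r=4$ this leads to minimizing the number of $4$-cycles in a graph with order
$n^{3/2}$ edges. We also give no bound on $N_\delta(n)$.

%=====================================================================
\section{Proofs of the main results}
%=====================================================================
\subsection{Notation and standard facts}
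Except in Section~\ref{sec:prop1}, we assume the hypotheses of Theorem~\ref{thm1}. In particular $d\to\infty$ and
$d=o(n)$. Constants $c,C>0$ may depend on $r,\alpha,W,\gamma$ and on a spectral parameter $\eta>0$. Set
\[
H=\frac A{\sqrt d},\qquad Y=-\frac B{\sqrt d},\qquad T(B)=\tr f(H+Y)=\frac{\nm{A-B}_r^r}{d^{r/2}},
\qquad\text{so that}\quad \nm Y_2^2=\frac{2|\cE(B)|}d .
\]
Let $S=[s_{ij}]$ with $s_{ij}=w_{ab}/n$ for $i\in\cV_a$, $j\in\cV_b$, the diagonal included, and let $Q=\sqrt d\,S$.
The matrix $Q$ has rank at most $K$, and $Q-\E H$ is diagonal with entries $O(\sqrt d/n)$. Let $Z$ be the symmetric
matrix with independent centred Gaussian entries of variance $s_{ij}$ for $i<j$, and $2s_{ii}$ on the diagonal. We
abbreviate ``empirical spectral distribution'' to ESD, and use four standard facts.

\smallskip\noindent\textbf{(S1)} If $\max p_{ij}=O(d/n)$ and $d\ge\log n$, then
$\E\nm{A-P}_\infty^k\le C_kd^{k/2}$ for each $k$. Indeed $\nm{A-P}_\infty\le C_k'\sqrt d$ with probability at least
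$1-n^{-k}$ \cite[Theorem 5.2]{lei}, and the norm never exceeds $n$. Hence every moment of $\nm{H-Q}_\infty$ is bounded
in $n$. The same is classical for $\nm Z_\infty$.

\smallskip\noindent\textbf{(S2)} Let $X$ be symmetric with independent centred entries that are Gaussian or uniformly
$o(1)$. Suppose the variances are $s_{ij}+o(1/n)$ off the diagonal and $O(1/n)$ on it. Then the ESD of $X$ tends to
$\sum_a\alpha_a\rho_a$ in probability \cite{zhu}. If $s_{ij}=1/n$ and $Y$ is deterministic with ESD tending to $\mu$,
then the ESD of $X+Y$ tends to $\semi\boxplus\mu$. The Stieltjes transform of this law is the unique solution of
$m=\int(t-z-m)^{-1}\dd\mu(t)$ with $\im m>0$ \cite{pastur}.

\smallskip\noindent\textbf{(S3)} Let $X_1$ be symmetric and deterministic, of rank at most a constant $k$, with
$\nm{X_1}_r^r/n\to\theta$. Let $X_2$ be symmetric with ESD tending to $\rho$ in probability, and let every moment of
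$\nm{X_2}_\infty$ be bounded. Then
\[
\nm{X_1+X_2}_r^r/n\longrightarrow\theta+\int f\dd\rho\quad\text{in }L^1 .
\]
Indeed, by Weyl's inequalities the $k$ largest singular values of the sum are within $\nm{X_2}_\infty$ of those of
$X_1$, and the others are at most $\nm{X_2}_\infty$. By interlacing, the limiting ESD is still $\rho$. In particular,
$T(0)/n$ converges in $L^1$ to a constant $\Theta_0>0$.

\smallskip\noindent\textbf{(S4)} The norm $\nm{A-B}_r$ is a convex $\sqrt2$-Lipschitz function of $(a_{ij})_{i<j}$.
By Talagrand's inequality \cite{talagrand}, its central moments are bounded uniformly in $n$ and $B$. Thus
$|F_q(B)^{1/q}-\sqrt d\,(\E T(B))^{1/r}|\le C$. Since $\E T(0)=O(n)$, every mean or median $B_n$ satisfies
\begin{equation}\label{nearmin}
\E T(B_n)\le\min_{B\in\cS}\E T(B)+o(n).
\end{equation}

\subsection{Proof of Proposition~\ref{prop1}}\label{sec:prop1}
Let $A'$ be an independent copy of $A$. By Jensen's inequality and the minimality of $B$,
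\[
\nm{B-P}_r\le F_q(B)^{1/q}\le\big(\E\nm{A-A'}_r^q\big)^{1/q}\le2n^{1/r}\big(\E\nm{A-P}_\infty^q\big)^{1/q}.
\]
Similarly, $\nm{\widehat B-P}_r\le\widehat F_q(A^{(1)})^{1/q}+N^{-1}\sum_k\nm{A^{(k)}-P}_r$. Both claims now follow
from (S1). \qed

\subsection{Expansion of the Fr\'echet function at the empty graph}
Let $g\in C^2(\mathbb R)$, and let $M,Y$ be real symmetric. Write $\lambda_k,u_k$ for the eigenvalues and orthonormal
eigenvectors of $M$. The second derivative of $t\mapsto\tr g(M+tY)$ at $0$ is
\begin{equation}\label{hess}
D_g(M,Y)=\sum_{k,l}(u_k^TYu_l)^2\int_0^1g''\big(\theta\lambda_k+(1-\theta)\lambda_l\big)\dd\theta .
\end{equation}
The Taylor remainder is
\begin{equation}\label{rem}
R_g(M,Y)=\tr g(M+Y)-\tr g(M)-\tr\big(g'(M)Y\big)=\int_0^1(1-t)\,D_g(M+tY,Y)\dd t .
\end{equation}
Both are integrals of $g''$ against positive measures that do not depend on $g$. Their masses are $\nm Y_2^2$ and
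$\frac12\nm Y_2^2$; the second measure is Koplienko's spectral shift \cite{koplienko}. If $g''(x)=(x-z)^{-2}$, then
$D_g(M,Y)=\tr(GYGY)$ with $G=(M-z)^{-1}$.

We start from the identity
\begin{equation}\label{expand}
T(B)-T(0)=L(B)+R_f(H,Y),\qquad L(B)=\tr\big(f'(H)Y\big).
\end{equation}
For $Y\ne0$, let $\pi_{ab}(Y)=\nm Y_2^{-2}\sum_{i\in\cV_a,\,j\in\cV_b}y_{ij}^2$. These numbers sum to one.

\begin{lemma}\label{lem:rem}
For all real symmetric $M$ and $Y$,
\[
2^{1-r}\nm Y_r^r\le R_f(M,Y)\le C\big(\nm M_\infty^{r-2}\nm Y_2^2+\nm Y_r^r\big).
\]
\end{lemma}
\begin{proof}
The Clarkson--McCarthy inequality \cite{mccarthy}, followed by convexity, gives
\[
\nm{M+Y}_r^r+\nm M_r^r\ge2\nm{M+Y/2}_r^r+2\nm{Y/2}_r^r\ge2\nm M_r^r+\tr\big(f'(M)Y\big)+2^{1-r}\nm Y_r^r .
\]
This is the lower bound. Let $\varsigma_k$ denote the $k$-th largest singular value. By \eqref{hess} and von Neumann's
trace inequality,
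\[
D_f(M+tY,Y)\le C\tr\big(|M+tY|^{r-2}Y^2\big)\le C\sum_k\varsigma_k(M+tY)^{r-2}\varsigma_k(Y)^2 .
\]
The upper bound follows from $\varsigma_k(M+tY)\le\nm M_\infty+\varsigma_k(Y)$.
\end{proof}

\begin{lemma}\label{lem:lin}
Uniformly over nonempty $B\in\cS$,
\[
\E L(B)=-\Big(\gamma\sum_{a,b}\pi_{ab}(Y)\beta_{ab}+o(1)\Big)\nm Y_2^2,
\qquad \big(\E L(B)^2\big)^{1/2}\le C_0\nm Y_2^2 .
\]
\end{lemma}
\begin{proof}
By homogeneity, $f'(H)=d^{(r-1)/2}f'\big(S+(H-Q)/\sqrt d\big)$, and $\nm S_\infty\le C$. Approximate $f'$ uniformly by
polynomials on a compact interval and use (S1). This shows that the matrix $d^{-(r-1)/2}\E f'(H)-f'(S)$ has operator
norm $o(1)$. It is invariant under permutations within the blocks, so its off-diagonal entries are constant on each
$\cV_a\times\cV_b$. Testing it against the indicators of disjoint subsets of $\cV_a$ and $\cV_b$ of size at least $cn$
shows that these entries are $o(1/n)$.

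In the basis of normalized block indicators, the nonzero part of $S$ tends to $\widetilde W$. Hence
$f'(S)_{ij}=(\beta_{ab}+o(1))/n$, and
\[
\E f'(H)_{ij}=\frac{\gamma\beta_{ab}+o(1)}{\sqrt d}\qquad(i\in\cV_a,\ j\in\cV_b,\ i\neq j).
\]
Since $y_{ij}=-\sqrt d\,y_{ij}^2$, the first claim follows.

All but $K$ singular values of $H$ are at most $\nm{H-Q}_\infty$. The same symmetry therefore gives, for $i\ne j$,
\[
\E f'(H)_{ij}^2\le Cn^{-2}\,\E\nm{f'(H)}_2^2\le Cn^{-2}(d^{r-1}+n)\le C/d .
\]
The second claim follows from the triangle inequality in $L^2$.
\end{proof}

\subsection{The Gaussian model}
Fix $\eta>0$. Let $v\in\mathbb R^n$ be the positive solution of
\begin{equation}\label{veq}
1/v_i=\eta+(Sv)_i ,
\end{equation}
and let $V=\diag(v)$. This is \eqref{dyson} at $z=\ii\eta$, with $|\cV_a|/n$ in place of $\alpha_a$. Note that
$c\le v_i\le1/\eta$.

Let $Y$ be deterministic and symmetric, let $\tau\in[0,1]$, and let $\omega\in\mathbb C^n$ have $\im\omega_i\ge\eta$.
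Put
\begin{equation}\label{resolvent}
G=\big(Y+\sqrt\tau Z-\diag\omega\big)^{-1}.
\end{equation}
Then $G^T=G$, $\nm G_\infty\le1/\eta$ and $\im G_{ii}>0$. For unit vectors $x,y$, the quantity $x^TGy$ is a
$Cn^{-1/2}$-Lipschitz function of the underlying standard Gaussian variables. Its variance is thus at most $C/n$, and
it deviates from its mean by more than $\varepsilon$ with probability at most $4e^{-cn\varepsilon^2}$. Gaussian
integration by parts gives
\begin{equation}\label{ibp}
\E[z_{ij}G_{ji}]=-\sqrt\tau\,s_{ij}\,\E\big[G_{ii}G_{jj}+G_{ij}^2\big].
\end{equation}
The law of $Z$ is invariant under $Z\mapsto-Z$, and under \emph{switching}, that is, conjugation by a diagonal matrix
of signs.

Let $\nu_{ab}$ be the law of $\theta\xi+(1-\theta)\xi'$, where $\xi\sim\rho_a$, $\xi'\sim\rho_b$ and $\theta$, uniform
on $[0,1]$, are independent. Then
\begin{equation}\label{nuab}
\int f''\dd\nu_{ab}=\kappa_{ab},\qquad\int(x-z)^{-2}\dd\nu_{ab}(x)=m_a(z)m_b(z).
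\end{equation}
A finite measure is determined by its integrals of $(x-\ii\eta)^{-2}$, $\eta>0$, by analytic continuation and
Stieltjes inversion. So if these integrals for a sequence of probability measures converge to those of a probability
measure, then the measures converge weakly.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[(a)] If $Y=0$ and $\omega_i=\ii\big(\eta+(1-\tau)(Sv)_i\big)$, then $\E G$ is diagonal and
$\E G_{ii}=\ii v_i+O(1/n)$. Also $\ii v_i\to m_a(\ii\eta)$ for $i\in\cV_a$, and $\kappa_{ab}$ is continuous in $W$.
\item[(b)] Let $Y\neq0$ be symmetric with zero diagonal, and suppose that $\pi_{ab}(Y)\to\pi_{ab}$. The probability
measures $\nu_n^0$ defined by $\int g''\dd\nu^0_n=\E D_g(Z,Y)/\nm Y_2^2$ converge weakly to
$\nu^0=\sum_{a,b}\pi_{ab}\nu_{ab}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $\omega_i=\ii\zeta_i$. The two symmetries of $Z$ give $\E G=\ii\diag(u)$ with $u_i>0$. Take the $(i,i)$
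entry of $(\sqrt\tau Z-\diag\omega)G=I$. By \eqref{ibp}, the variance bound, and $\sum_j|G_{ij}|^2\le\eta^{-2}$,
\[
u_i\big(\zeta_i+\tau(Su)_i\big)=1+O(1/n),\qquad\text{whereas}\qquad v_i\big(\zeta_i+\tau(Sv)_i\big)=1 .
\]
Let $\lambda=\max_i\max(u_i/v_i,v_i/u_i)$ and $\theta_i=\zeta_iv_i\in[c,1]$. The number $v_i(\zeta_i+\tau(Su)_i)$ is
at most $\theta_i+(1-\theta_i)\lambda$. It is at least
$\theta_i+(1-\theta_i)/\lambda\ge(\theta_i+(1-\theta_i)\lambda)^{-1}$. Hence
$\lambda\le(1+O(1/n))(c+(1-c)\lambda)$, and $\lambda=1+O(1/n)$.

The same comparison shows that the solution of \eqref{dyson} at $\ii\eta$ is continuous in $(\alpha,W)$. This gives the
limit of $v_i$, and the weak continuity of $\rho_a$. As the supports stay bounded, $\kappa_{ab}$ is continuous.

(b) Let $G=(Z-\ii\eta)^{-1}$. By switching, $\E[G_{ij}G_{kl}]=0$ unless the four indices are equal in pairs. Since $Y$
has zero diagonal,
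\[
\E\tr(GYGY)=\sum_{i\ne j}y_{ij}^2\,\E\big[G_{ii}G_{jj}+G_{ij}^2\big]=\sum_{i\ne j}y_{ij}^2\big(-v_iv_j+O(1/n)\big).
\]
Compare this with \eqref{nuab}.
\end{proof}

The next inequality handles $2<r<4$. Its proof is a Hamilton--Jacobi comparison, a device familiar from mean field
spin glasses \cite{guerra}. Write $l_\eta(x)=\log|x-\ii\eta|$.

\begin{lemma}\label{lem:logdet}
For every real symmetric $Y$ with zero diagonal,
\begin{equation}\label{logdet}
\E\tr l_\eta(Z+Y)-\E\tr l_\eta(Z)\le\frac12\sum_{i,j}y_{ij}^2v_iv_j+C .
\end{equation}
If $s_{ij}=1/n$ for all $i,j$, there is also a number $\omega$ with $\im\omega\ge\eta$ and $|\omega|\le\eta+1/\eta$
such that
\begin{equation}\label{logdet1}
\E\tr l_\eta(Z+Y)\le\log|\det(Y-\omega)|-\frac n2|\omega-\ii\eta|^2+C .
\end{equation}
\end{lemma}
\begin{proof}
Let $U(\tau,\omega)=\E\log|\det(Y+\sqrt\tau Z-\diag\omega)|$ and $g_i=\E G_{ii}$, with $G$ as in \eqref{resolvent}. By
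\eqref{ibp} and the variance bound, along any $C^1$ path $\omega(\tau)$ with $\im\omega_i\ge\eta$,
\begin{equation}\label{hj}
\frac{\mathrm d}{\mathrm d\tau}U(\tau,\omega(\tau))=-\frac12\re\sum_{i,j}s_{ij}g_ig_j-\re\sum_ig_i\dot\omega_i+O(1).
\end{equation}
Put $\sigma_i=(Sv)_i/v_i>0$. From $2|g_ig_j|\le|g_i|^2v_j/v_i+|g_j|^2v_i/v_j$ we get
$|\sum s_{ij}g_ig_j|\le\sum\sigma_i|g_i|^2$.

Solve $\dot\omega_i=\sigma_i\overline{g_i}$ backwards from $\omega_i(1)=\ii\eta$. The imaginary parts increase as
$\tau$ decreases, and the vector field is bounded and Lipschitz in $\omega$. So the solution exists on $[0,1]$. Along
it, \eqref{hj} is at most $-\frac12\sum_i|\dot\omega_i|^2/\sigma_i+C$. Integrate and use the Cauchy--Schwarz
inequality. With $\omega=\omega(0)$, we obtain
\begin{equation}\label{hopf}
\E\tr l_\eta(Z+Y)\le\log|\det(Y-\diag\omega)|-\sum_i\frac{|\omega_i-\ii\eta|^2}{2\sigma_i}+C .
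\end{equation}
If $s_{ij}=1/n$, use instead the flow $\dot\omega_i=n^{-1}\sum_j\overline{g_j}$. It keeps all the $\omega_i$ equal and
has speed at most $1/\eta$. The same computation gives \eqref{logdet1}.

Now apply $\log s\le(s^2-1)/2$ to the singular values of $V^{1/2}(Y-\diag\omega)V^{1/2}$. As $Y$ has zero diagonal,
\[
\log|\det(Y-\diag\omega)|\le\frac12\sum_{i,j}y_{ij}^2v_iv_j+\sum_i\Big(\frac{v_i^2|\omega_i|^2-1}2-\log v_i\Big).
\]
By \eqref{veq}, $\sigma_iv_i^2=1-\eta v_i<1$. Hence
$\frac12(v_i^2|\omega_i|^2-1)-|\omega_i-\ii\eta|^2/(2\sigma_i)$ is a concave function of $\omega_i$. Its maximum is
attained at $\omega_i=\ii/v_i$, and equals $-\frac12v_i(Sv)_i$. So \eqref{hopf} yields
\[
\E\tr l_\eta(Z+Y)\le\frac12\sum_{i,j}y_{ij}^2v_iv_j-\sum_i\log v_i-\frac12v^TSv+C .
\]

Finally take $Y=0$ and the path of Lemma~\ref{lem:gauss}(a), which runs from $\ii/v_i$ to $\ii\eta$. Along it,
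\eqref{hj} equals $\frac12v^TSv-v^TSv+O(1)$. Therefore $\E\tr l_\eta(Z)=-\sum_i\log v_i-\frac12v^TSv+O(1)$, and
\eqref{logdet} follows.
\end{proof}

\subsection{Comparison of the random graph with the Gaussian model}
To prove that the mean is exactly empty, we need errors of size $o(\nm Y_2^2)$ even when $B$ is a single edge. Call a
sequence of nonempty graphs \emph{tame} if $\nm Y_r^r/\nm Y_2^2$ is bounded. Every tame sequence has a subsequence of
one of two kinds.
\begin{itemize}
\item \emph{Small:} $\nm Y_2$ is bounded. The set $\mathcal I$ of nonisolated vertices then has size at most
$d\nm Y_2^2=o(n)$.
\item \emph{Large:} $\nm Y_2\to\infty$. Then $\nm Y_\infty\le\nm Y_r=O(\nm Y_2^{2/r})=o(\nm Y_2)$.
\end{itemize}
For $t\in[0,1]$, put $\Phi_t(M)=\tr(GYGY)$, where $G=(M+tY-\ii\eta)^{-1}$.

\begin{lemma}\label{lem:univ}
For a small or large tame sequence, uniformly in $t$,
\[
\E\Phi_t(H)=\E\Phi_t(Z)+o(\nm Y_2^2).
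\]
In the small case, both sides equal $\tr(\widehat G_tY\widehat G_tY)+o(\nm Y_2^2)$, where
$\widehat G_t=(tY-\ii V^{-1})^{-1}$.
\end{lemma}
\begin{proof}
\emph{Step 1: from $H$ to $Q+Z$.} We use Lindeberg's method with the interpolation of Knowles and Yin \cite{knowles}.
Let $M^\theta$ take each entry $(i,j)$, $i\le j$, independently from $Q+Z$ with probability $\theta$, and from $H$
otherwise. Let $\phi_{ij}(x)$ be the value of $\Phi_t$ when the entries $(i,j)$ and $(j,i)$ of $M^\theta$ are set to
$x$. Then
\begin{equation}\label{interp}
\frac{\mathrm d}{\mathrm d\theta}\E\Phi_t(M^\theta)=\sum_{i\le j}\E\big[\phi_{ij}(z'_{ij})-\phi_{ij}(h'_{ij})\big],
\end{equation}
where $z'_{ij}$ and $h'_{ij}$ are fresh copies of the entries of $Q+Z$ and $H$.

Let $G$ be the resolvent at $M^\theta$, and $G_x$ the resolvent after the change. Put $b_i=\nm{YGe_i}^2$, so that
$\sum_ib_i\le\nm Y_2^2/\eta^2$. Put $m=1+\max_{k,l}|M^\theta_{kl}|$, so that $\E m^2\le C$. The resolvent identity gives
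\[
\nm{YG_xe_k}^2\le Cm^2(1+x^2)(b_i+b_j),\qquad k\in\{i,j\}.
\]
Each derivative of $\phi_{ij}$ of order $1$, $2$ or $3$ is a sum of boundedly many products of entries of $G_x$,
$G_xYG_x$ and $G_xYG_xYG_x$. All indices lie in $\{i,j\}$, and $Y$ occurs exactly twice in each product. We have
\[
|(G_xYG_x)_{kl}|\le C\nm{YG_xe_l},\qquad|(G_xYG_xYG_x)_{kl}|\le C\nm{YG_xe_k}\,\nm{YG_xe_l}.
\]
So these derivatives are bounded by $Cm^2(1+x^2)(b_i+b_j)$.

Expand $\phi_{ij}$ at $0$ to second order. For $i\ne j$, the means of $z'_{ij}$ and $h'_{ij}$ agree, their second
moments differ by $O(d/n^2)$, and their third and fifth absolute moments are $O(1/(n\sqrt d))$. For $i=j$, the
differences of the first two moments and the higher absolute moments are all $O(\sqrt d/n)$. Summing, \eqref{interp} is
$O(d^{-1/2}+d/n)\nm Y_2^2=o(\nm Y_2^2)$.

\emph{Step 2: removing $Q$ in the large case.} Adding $Q$ changes the resolvent by a matrix of rank at most $K$ and norm
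at most $2/\eta$. Hence $|\Phi_t(Q+Z)-\Phi_t(Z)|\le C\nm Y_\infty^2=o(\nm Y_2^2)$.

\emph{Step 3: the small case.} A subscript $\mathcal I$ denotes the principal submatrix on $\mathcal I$. Let
$\Gamma_M=((M-\ii\eta)^{-1})_{\mathcal I}$. We claim that
\begin{equation}\label{minor}
\nm{\Gamma_M-\ii V_{\mathcal I}}_\infty\to0\quad\text{in probability, for $M=Z$ and for $M=Q+Z$.}
\end{equation}
For $M=Z$, combine Lemma~\ref{lem:gauss}(a) with the Gaussian tail bound, and take a union bound over pairs of points in
a $\frac14$-net of the unit sphere of $\mathbb R^{\mathcal I}$. The net has at most $9^{|\mathcal I|}=e^{o(n)}$ points.
Next, the difference $(Q+Z-\ii\eta)^{-1}-(Z-\ii\eta)^{-1}$ has bounded Frobenius norm, and its law is invariant under
permutations within the blocks. Each of its rows thus has expected squared norm $O(1/n)$. So
$\E\nm{\Gamma_{Q+Z}-\Gamma_Z}_2^2=O(|\mathcal I|/n)$, which proves \eqref{minor}.

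By the Schur complement formula,
\[
\big((M+tY-\ii\eta)^{-1}\big)_{\mathcal I}=\big(\Gamma_M^{-1}+tY_{\mathcal I}\big)^{-1}.
\]
This matrix and $(\widehat G_t)_{\mathcal I}$ both have norm at most $1/\eta$. Their difference therefore has norm at
most $\eta^{-2}\nm{\Gamma_M^{-1}+\ii V_{\mathcal I}^{-1}}_\infty$, which tends to zero in probability. The difference is
also bounded, so its norm tends to zero in $L^1$. Since $\Phi_t$ involves only this submatrix of the resolvent, the lemma
follows.
\end{proof}

\subsection{The cost of a set of edges}
The next lemma shows that, asymptotically, a set of edges costs at least the sum of the costs of its edges.

\begin{lemma}\label{lem:key}
Every tame sequence has a subsequence with the following properties. The numbers $\pi_{ab}(Y)$ converge to limits
$\pi_{ab}$. There is a probability measure $\nu$ such that $2\,\E R_g(H,Y)/\nm Y_2^2\to\int g''\dd\nu$ whenever $g''$ is
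bounded and continuous. Finally,
\begin{equation}\label{key}
\int f''\dd\nu\ \ge\ \sum_{a,b}\pi_{ab}\kappa_{ab}.
\end{equation}
\end{lemma}
\begin{proof}
Pass to a small or large subsequence along which the $\pi_{ab}(Y)$ converge. Define probability measures $\nu_n$ and
$\nu_n^Z$ by
\[
\int g''\dd\nu_n=\frac{2\,\E R_g(H,Y)}{\nm Y_2^2},\qquad\int g''\dd\nu^Z_n=\frac{2\,\E R_g(Z,Y)}{\nm Y_2^2}.
\]
By Lemma~\ref{lem:rem} and tameness,
\begin{equation}\label{moment}
\sup_n\int|x|^{r-2}\dd\nu_n^Z<\infty .
\end{equation}
So $\nu_n^Z$ converges weakly along a further subsequence; call the limit $\nu$. By \eqref{rem} and
Lemma~\ref{lem:univ}, $\int(x-\ii\eta)^{-2}\dd(\nu_n-\nu_n^Z)\to0$ for every $\eta>0$. Hence $\nu_n\to\nu$ weakly. By
\eqref{nuab}, it remains to show that $\int f''\dd\nu\ge\int f''\dd\nu^0$, where $\nu^0=\sum\pi_{ab}\nu_{ab}$.

\emph{The case $2<r<4$.} We claim that
\begin{equation}\label{claim}
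\E R_{l_\eta}(Z,Y)\le\frac12\sum_{i,j}y_{ij}^2v_iv_j+o(\nm Y_2^2).
\end{equation}
By switching, $\E\tr(l_\eta'(Z)Y)=0$. So in the large case the claim is \eqref{logdet}. In the small case, note that
$l_\eta''(x)=-\re(x-\ii\eta)^{-2}$. The function $t\mapsto\log|\det(tY-\ii V^{-1})|$ has zero derivative at $0$, and its
second derivative is $-\re\tr(\widehat G_tY\widehat G_tY)$. By Lemma~\ref{lem:univ},
\[
\E R_{l_\eta}(Z,Y)=\tfrac12\log\det\big(I+(V^{1/2}YV^{1/2})^2\big)+o(\nm Y_2^2),
\]
and \eqref{claim} follows from $\log(1+s)\le s$.

In the limit, \eqref{claim} and \eqref{nuab} give $\int l_\eta''\dd\nu\le\int l_\eta''\dd\nu^0$. Put
\[
h_\eta(x)=\frac{x^2}{2\eta^2}-l_\eta(x)+\log\eta .
\]
Then $h_\eta(0)=h_\eta'(0)=0$ and $h_\eta''=\eta^{-2}-l_\eta''\ge0$. For $2<r<4$, scaling shows that there is a constant
$c_r\in(0,\infty)$ with
\begin{equation}\label{mix}
f(x)=c_r\int_0^\infty h_\eta(x)\,\eta^{r-1}\dd\eta,\qquad f''(x)=c_r\int_0^\infty h''_\eta(x)\,\eta^{r-1}\dd\eta .
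\end{equation}
The integrals converge at $0$ because $r>2$, and at infinity because $r<4$. We have
$\int h_\eta''\dd\nu\ge\int h_\eta''\dd\nu^0$ for every $\eta$, and Tonelli's theorem gives \eqref{key}.

\emph{The case $r\ge4$.} Let $3\le k<r$ be real, and put $f_k(x)=|x|^k$. Hein\"avaara \cite[Theorem 1.4]{heinavaara}
proved that for any Hermitian $M,Y$ there is a positive measure $\mu$ on $\mathbb R^2$ such that
\[
\tr|xM+yY|^k=\int|sx+ty|^k\dd\mu(s,t)\qquad\text{for all real }x,y .
\]
Since $f_k''$ is convex, $f_k(s+t)+f_k(s-t)-2f_k(s)\ge f_k''(s)t^2$. Integrating against $\mu$ gives
\[
R_{f_k}(M,Y)+R_{f_k}(M,-Y)\ge D_{f_k}(M,Y).
\]
Take $M=Z$. As $Z$ and $-Z$ have the same law, the two terms on the left have the same expectation. Thus
$\int f_k''\dd\nu_n^Z\ge\int f_k''\dd\nu_n^0$. The left side converges to $\int f_k''\dd\nu$, by \eqref{moment}. By
Lemma~\ref{lem:gauss}(b), the lower limit of the right side is at least $\int f_k''\dd\nu^0$. Letting $k\uparrow r$
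proves \eqref{key}.
\end{proof}

\subsection{The threshold: proof of Theorem~\ref{thm1}}\label{sec:thm1}
\emph{Part (i).} As $\gamma<\gamma_c$, we have $\frac12\kappa_{ab}-\gamma\beta_{ab}>0$ for all $a,b$. Suppose that $F_q$
has a nonempty minimizer $B=B_n$ for infinitely many $n$. We first find, along a subsequence, random variables $\Delta$
such that
\begin{equation}\label{Delta}
T(B)\ge T(0)+\Delta,\qquad\E\Delta\ge c\nm Y_2^2,\qquad(\E\Delta^2)^{1/2}\le C\nm Y_2^2 .
\end{equation}
Here the constants may depend on the sequence.

If the sequence is not tame, Lemma~\ref{lem:rem} gives $R_f(H,Y)\ge(C_0+1)\nm Y_2^2$ along a subsequence. By
\eqref{expand} and Lemma~\ref{lem:lin}, we may take $\Delta=L(B)+(C_0+1)\nm Y_2^2$.

If it is tame, apply Lemma~\ref{lem:key}. Choose $g$ with $g''=\min(f'',C_1)$, where $C_1$ is so large that
$\frac12\int g''\dd\nu>\gamma\sum\pi_{ab}\beta_{ab}$. Then $0\le R_g(H,Y)\le\frac12C_1\nm Y_2^2$ and $R_g\le R_f$. By
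Lemma~\ref{lem:lin}, we may take $\Delta=L(B)+R_g(H,Y)$.

From \eqref{nearmin} and \eqref{Delta} we get $\nm Y_2^2=o(n)$. Hence $\Delta/n\to0$ in probability. We now pass from
$r$-th powers to $q$-th powers. Let $b=q/r\in(0,1)$, and put $\phi(x)=((1+x)_+^b-1)/x$, with $\phi(0)=b$. This function
is continuous and takes values in $[0,1]$. By the power mean inequality,
$T(0)\ge n\,(2|\cE(A)|/(nd))^{r/2}$. So, by Chernoff's bound, the event $\Omega=\{T(0)\ge c_0n\}$ has probability at
least $1-e^{-cn}$ for a suitable $c_0>0$. We have
\[
T(B)^b-T(0)^b\ge n^{b-1}\xi\,\Delta-(c_0n)^b\mathbf 1_{\Omega^c},
\qquad \xi=\mathbf 1_\Omega\Big(\frac{T(0)}n\Big)^{b-1}\phi\Big(\frac\Delta{T(0)}\Big).
\]
The variable $\xi$ is bounded, and tends to $b\,\Theta_0^{b-1}>0$ in probability. By \eqref{Delta} and the
Cauchy--Schwarz inequality, $\E[\xi\Delta]\ge c\nm Y_2^2$ for large $n$. Since $\nm Y_2^2\ge2/d\ge2/n$,
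\[
d^{-q/2}\big(F_q(B)-F_q(0)\big)\ge cn^{b-2}-Cn^be^{-cn}>0 .
\]
This contradicts the minimality of $B$.

\medskip\noindent\emph{Part (ii).} Choose a pair of blocks with $\gamma\beta_{ab}>\frac12\kappa_{ab}$. Let $W'$ have
entries $1$ at $(a,b)$ and $(b,a)$, and $0$ elsewhere. For $\delta\in[0,1]$, draw $B$ independently of $A$ from the
block model with matrix $\delta W'$. The means of $A$ and $B$ subtract, and their variances add. So (S1)--(S3) give
\[
\frac{\E T(B)}n\longrightarrow\Theta_\delta=\gamma\nm{\widetilde W-\delta\widetilde{W'}}_r^r+\Lambda(\delta),
\qquad\Lambda(\delta)=\lim_n\frac1n\E\tr f(Z_\delta),
\]
where $Z_\delta$ is the Gaussian matrix associated with $W+\delta W'$.

Write $w'_{ij}=w'_{a'b'}$ for $i\in\cV_{a'}$ and $j\in\cV_{b'}$. The heat equation for the Gaussian entries gives
\[
\frac{\mathrm d}{\mathrm d\delta}\E\tr f(Z_\delta)
=\frac1{2n}\sum_{i<j}w'_{ij}\,\E D_f\big(Z_\delta,\,e_ie_j^T+e_je_i^T\big)+O(1).
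\]
By Lemma~\ref{lem:gauss}(b) and the moment bounds on $\nm{Z_\delta}_\infty$, the expectations that occur in the sum are
bounded, and tend to $2\kappa_{ab}(W+\delta W')$. Integrate in $\delta$, let $n\to\infty$, and use the continuity of
$\kappa_{ab}$. Differentiating also the first term of $\Theta_\delta$, we obtain
\[
\frac{\mathrm d\Theta_\delta}{\mathrm d\delta}\Big|_{\delta=0^+}
=\sum_{a',b'}\alpha_{a'}\alpha_{b'}w'_{a'b'}\Big(\frac{\kappa_{a'b'}}2-\gamma\beta_{a'b'}\Big)<0 .
\]
So some deterministic graph has $\E T(B)\le\E T(0)-2cn$. By \eqref{nearmin}, every mean or median $B_n$ has
$\E T(B_n)\le\E T(0)-cn$. On the other hand, $R_f\ge0$ and Lemma~\ref{lem:lin} give
$\E T(B_n)\ge\E T(0)-2C_0|\cE(B_n)|/d$. This proves the lower bound on $|\cE(B_n)|$.

For the upper bound, Proposition~\ref{prop1} and $\gamma>0$ give $2|\cE(B_n)|/n\le\nm{B_n}_\infty=O(d)$. \qed

\subsection{The critical window: proof of Theorem~\ref{thm2}}\label{sec:thm2}
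From now on $s_{ij}=1/n$, $2<r<4$ and $\gamma>0$. In particular $\sqrt n\ll d\ll n$.

\begin{lemma}\label{lem:flat}
The function $M_r(x)$ is convex, and its right derivative at $0$ is $rM_r/2$. Suppose that $Y$ is symmetric with zero
diagonal, that $\nm Y_r^r=O(n)$, and that the ESD of $Y$ tends to $\mu$. Put $x=\int t^2\dd\mu$. Then
\[
\int f\dd(\semi\boxplus\mu)\ge M_r(x),
\]
with equality only if $\mu=\chi_x$.
\end{lemma}
\begin{proof}
Define
\[
J_\eta(x)=\max_{D>0}\Big\{\tfrac12\log(x+D^2)-\tfrac12(D-\eta)^2\Big\}.
\]
The maximizer is the unique solution of $1/(x+D^2)=1-\eta/D$. It exceeds $\eta$ and decreases with $x$. By (S2),
$\ii(D-\eta)$ is the Stieltjes transform of $\semi\boxplus\chi_x$ at $\ii\eta$. Therefore
\[
J_\eta(x)=\int l_\eta\dd(\semi\boxplus\chi_x),
\]
since both sides have $\eta$-derivative $D-\eta$, and both are $\log\eta+o(1)$ as $\eta\to\infty$. By \eqref{mix},
\begin{equation}\label{Mr}
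M_r(x)=c_r\int_0^\infty\Big(\frac{1+x}{2\eta^2}-J_\eta(x)+\log\eta\Big)\eta^{r-1}\dd\eta .
\end{equation}
The derivative $\partial_xJ_\eta=1/(2(x+D^2))=\frac12(1-\eta/D)$ decreases with $x$, and is less than $1/(2\eta^2)$. So
the integrand in \eqref{Mr} is convex and increasing in $x$. At $x=0$ we have $D=1/v_1$, and the derivative of the
bracket is $\frac12(\eta^{-2}-v_1^2)=\frac12\int h_\eta''\dd\nu_{11}$. Hence $M_r(x)$ is convex, and its right derivative
at $0$ is $\kappa_{11}/2=rM_r/2$ (see Section~\ref{sec:ex}).

The bound on $\nm Y_r$ implies that $\int t\dd\mu=0$. Divide \eqref{logdet1} by $n$, and pass to a subsequence along
which $\omega$ converges. Using (S2), and then Jensen's inequality, we get
\[
\int l_\eta\dd(\semi\boxplus\mu)\le\int\log|t-\omega|\dd\mu(t)-\tfrac12|\omega-\ii\eta|^2
\le\tfrac12\log(x+|\omega|^2)-\tfrac12(|\omega|-\eta)^2\le J_\eta(x).
\]
Equality in the middle forces $\omega$ to be imaginary and $|t-\omega|$ to be constant $\mu$-almost everywhere. As $\mu$
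is centred, this means that $\mu=\chi_x$. The law $\semi\boxplus\mu$ has second moment $1+x$. The conclusion follows from
\eqref{mix} and \eqref{Mr}.
\end{proof}

We next show that graphs attain this bound asymptotically, for every $x$ and along all values of $n$.

\begin{lemma}\label{lem:furedi}
For each $x\ge0$ there are graphs $B\in\cS$ with $\E T(B)/n\to\Psi(x)$.
\end{lemma}
\begin{proof}
For $x=0$ take the empty graph. Let $x>0$ and $b=xd$.

We recall the construction of \cite{furedi}. Let $\mathfrak q$ be a prime power, write $\mathfrak q-1=st$, and let
$\mathcal H$ be the subgroup of order $t$ of $\mathbb F_{\mathfrak q}^\times$. The vertices are the
$n'=(\mathfrak q+1)s$ orbits of $\mathcal H$ on $\mathbb F_{\mathfrak q}^2\setminus\{0\}$. The orbits of $u$ and $u'$ are
adjacent if $u\cdot u'\in\mathcal H$, with loops allowed. Every degree is $\mathfrak q$. Two distinct vertices have $t$
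common neighbours, unless they lie on the same line through the origin, in which case they have none. The square of the
adjacency matrix therefore has the eigenvalues $\mathfrak q^2$, $1$ and $\mathfrak q$, with multiplicities $1$,
$\mathfrak q$ and $n'-\mathfrak q-1$.

We need $\mathfrak q\sim b$ and $n'\sim n$, with $n'\le n$. Let $\psi(y;k,1)$ be the sum of the von Mangoldt function
over the integers up to $y$ that are congruent to $1$ modulo $k$, and let $\varphi$ be Euler's function. The main theorem
of Bombieri, Friedlander and Iwaniec \cite{bfi} implies that, uniformly for $R\le\sqrt y$,
\begin{equation}\label{bfi}
\sum_{R\le k<2R}\Big|\psi(y;k,1)-\frac y{\varphi(k)}\Big|=o(y).
\end{equation}
Take $R=\min(n/b,\,b^2/n)$, so that $R\to\infty$ and $R\le\sqrt b$. Fix $\varepsilon\in(0,1)$. For large $n$ there are an
integer $k\in[R,(1+\varepsilon)R]$ and a prime power $\mathfrak q\in(b,(1+\varepsilon)b]$ with $k\mid\mathfrak q-1$.
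Otherwise the sums \eqref{bfi} at $y=b$ and $y=(1+\varepsilon)b$ would add up to at least
$(\varepsilon R-1)\varepsilon b/(2R)$, which is not $o(b)$. Put $s=k$ if $R=n/b$, and $t=k$ otherwise. In both cases
$n'=(1+O(\varepsilon))n$. To obtain the required parameters, run this argument with $(1-C\varepsilon)n$ in place of $n$,
and let $\varepsilon\to0$ slowly.

Let $B$ be this graph with its loops deleted and $n-n'$ isolated vertices added. Deleting the loops changes the matrix by
at most $1$ in operator norm. So $B$ is a rank one matrix plus a matrix of norm at most $\sqrt{\mathfrak q}+1$. The rank
one part has eigenvalue $\mathfrak q$, and its unit eigenvector is within $o(1)$ of $n^{-1/2}\mathbf 1$. All but $o(n)$
eigenvalues of $Y$ have modulus $\sqrt x+o(1)$, and $\tr Y=0$. Hence the ESD of $Y$ tends to $\chi_x$.

Thus $H+Y=X_1+X_2$, where $X_1$ has rank at most two and singular values $(|1-x|+o(1))\sqrt d$ and $o(\sqrt d)$. The
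moments of $\nm{X_2}_\infty$ are bounded, and by (S2) the ESD of $X_2$ tends to $\semi\boxplus\chi_x$. Now apply (S3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
By Lemma~\ref{lem:flat}, $\Psi$ is strictly convex. Its right derivative at $0$ is $r(M_r/2-\gamma)$, and its left
derivative at $1$ is positive. So the minimizer $x_*$ is unique, lies in $[0,1)$, and vanishes exactly when
$\gamma\le M_r/2$. Uniqueness and compactness give continuity in $\gamma$. Since $\gamma(1-x_*)^r\le M_r(1)$, we have
$x_*\to1$ as $\gamma\to\infty$.

Let $B_n$ be means or medians. Proposition~\ref{prop1} gives $\nm Y_r^r=O(n)$. So every subsequence has a further
subsequence along which the ESD of $Y$ tends to some $\mu$, and
\[
\frac{2|\cE(B_n)|}{nd}=\frac{\nm Y_2^2}n\longrightarrow x=\int t^2\dd\mu .
\]
The largest singular value of $H+Y$ is at least $|\mathbf 1^T(H+Y)\mathbf 1|/n$, which equals $(|1-x|+o(1))\sqrt d$ in
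probability. By (S2) and interlacing, the distribution of the remaining eigenvalues tends to $\semi\boxplus\mu$.
Lemma~\ref{lem:flat}, Fatou's lemma, \eqref{nearmin} and Lemma~\ref{lem:furedi} now give
\[
\Psi(x)\le\gamma|1-x|^r+\int f\dd(\semi\boxplus\mu)\le\liminf\frac{\E T(B_n)}n\le\Psi(x_*).
\]
Hence $x=x_*$ and equality holds throughout. By Lemma~\ref{lem:flat}, $\mu=\chi_{x_*}$. This law is symmetric, so it is
also the limiting ESD of $B_n/\sqrt d=-Y$.
\end{proof}

\end{document}
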